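\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sh}{\sigma_{\mathrm h}}
\newcommand{\so}{\sigma_{\mathrm o}}
\DeclareMathOperator{\sign}{sign}

\title{Five Extra Linear Regions: Sharp Implicit Bias and Learning Guarantees for Shallow Univariate ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient flow (GF) on depth-2 univariate ReLU networks, trained to classify data whose labels change sign $r$ times. Any network that fits such data has at least $r$ linear regions, and Safran, Vardi and Lee proved that GF converges in direction to one with at most $32r+67$. We reduce this bound to $r+5$. The new bound holds at every KKT point of the maximum margin problem, and for every odd $r\ge5$ some KKT point attains it. We also weaken the quantitative hypotheses of their end-to-end theorem. The sample size becomes the optimal $O((r+\log(1/\delta))/\varepsilon)$, the width becomes optimal up to a logarithmic factor, and the admissible initializations now include He initialization when the width is nearly linear in the sample size.
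\end{abstract}

\section{Introduction}

A wide neural network can fit a training set in many ways, most of which predict poorly. Gradient methods tend to find the good ones, a phenomenon usually attributed to their \emph{implicit bias}. For homogeneous networks and classification losses, this bias is known in parameter space: once the loss is small, gradient flow (GF) converges in direction to a KKT point of a maximum margin problem \cite{LL,JT}. Such a point need not be even a local optimum \cite{VSS}, so it is not clear how simple a function it computes.

Safran, Vardi and Lee \cite{SVL} studied this question for univariate ReLU networks with one hidden layer. If the labels change sign $r$ times, they showed that GF from a suitable random initialization fits the data and ends with at most $32r+67$ linear regions, however wide the network is. They noted that these constants were not optimized. We show that no multiplicative loss occurs at all: a KKT point has at most five regions beyond the $r$ that are unavoidable, and five is the correct number.

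Following a summary of our contributions and of related work, Section~\ref{sec:main} gives the setting and the main theorem. Sections~\ref{sec:opt}, \ref{sec:bias} and~\ref{sec:gen} treat optimization, implicit bias and generalization. The longer proofs are in the appendices.

\subsection*{Our contributions}

\begin{itemize}
\item Every KKT point, for every dataset with $r$ label changes and every width, has at most $r+5$ linear regions (Theorem~\ref{thm:regions}). This is attained for every odd $r\ge5$ (Theorem~\ref{thm:sharp}).
\item GF reaches small loss on $n$ examples with width $k=O(R^2\log(r/\delta)/\rho)$, where $R$ bounds the inputs and $\rho$ is the length of the shortest interval of constant label. For a fixed distribution and confidence, the hidden variance $\sh^2$ need only satisfy $k\sh^2\gtrsim n\log^3n$, in place of $\sh^2\gtrsim n^4k$ (Theorem~\ref{thm:opt}). The factor $R^2/\rho$ is necessary (Theorem~\ref{thm:width}).
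\item All KKT points generalize with the optimal sample complexity (Corollary~\ref{cor:gen}). Together these results give the end-to-end Theorem~\ref{thm:main}.
\end{itemize}

\subsection*{Related work}

\paragraph{Minimum-norm univariate networks.}
Global minimizers of the weight norm were described by Savarese et al.\ \cite{SESS} and, through convex duality, by Ergen and Pilanci \cite{EP}. Boursier and Flammarion \cite{BF} showed that including the biases in the norm weights a breakpoint at $x$ by $\sqrt{1+x^2}$. They deduced that, with a free skip connection, the maximum margin classifier is a sparsest one. The same weight is central to our proof. Drabik et al.\ \cite{Dra} determine minimal-norm univariate classifiers, prove global optimality results for networks with skip connections, and give examples of KKT points with additional breakpoints. Our theorem concerns arbitrary KKT points of networks without a skip connection, and determines how many additional breakpoints there can be.

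\paragraph{Implicit bias of gradient methods.}
To our knowledge, $32r+67$ was the best previous bound in terms of $r$ that holds for all KKT points of this architecture. Our proof starts from two observations of \cite{SVL}, identified in Appendix~\ref{app:regions}. The new ingredient is a global argument that relates different intervals to each other. Kornowski, Yehudai and Shamir \cite{KYS} built on \cite{SVL} to study label noise. For mean-field regression with noisy SGD, Shevchenko et al.\ \cite{SKM} and Liang et al.\ \cite{LJM} give bounds on the number of breakpoints that grow with the sample size.

\paragraph{Convergence guarantees.}
As in \cite{SVL}, we construct a descent direction from well-placed breakpoints and bound the length of the trajectory. Comparing with a large-margin predictor by convexity is also the approach of Ji and Telgarsky \cite{JT2}. The argument of \cite{SVL} needs the breakpoints never to cross a training point during this phase. We let the comparison predictor move with the hidden layer, which removes that need.

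\section{Preliminaries and main result}\label{sec:main}

\paragraph{Notations.}
Norms are Euclidean and $\sigma(z)=\max\{z,0\}$. We set $\sign(z)=1$ for $z>0$ and $\sign(z)=-1$ otherwise. We write $C_0$ for a sufficiently large universal constant.

\paragraph{Neural networks.}
A network of width $k$ with parameters $\theta=(w,b,v)\in\R^{3k}$ computes
\[
f_\theta(x)=\sum_{j=1}^k v_j\,\sigma(w_jx+b_j).
\]
We write $u_j=(w_j,b_j)$. A neuron with $w_j\neq0$ has \emph{location} $-b_j/w_j$ and \emph{orientation} $\sign(w_j)$. The \emph{linear regions} of $f_\theta$ are the maximal intervals of $\R$ on which it is affine.

\paragraph{Gradient flow.}
For a dataset $(x_i,y_i)_{i=1}^n$ in $\R\times\{\pm1\}$, let $\cL(\theta)=\frac1n\sum_i\ell(y_if_\theta(x_i))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. GF is any locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\cL(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. It \emph{converges in direction} to $\theta^*$ if $\theta(t)/\|\theta(t)\|\to\theta^*/\|\theta^*\|$.

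\subsection{Assumptions}

We work in the setting of \cite{SVL}.

\begin{assumption}[Initialization]\label{as:init}
The parameters are independent, with $w_j,b_j\sim\mathcal N(0,\sh^2)$ and $v_j\sim\mathcal N(0,\so^2)$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The inputs are i.i.d.\ from a distribution $\cD$ on $[-R,R]$, $R\ge1$, with density at most $C$. They are labeled by a function $y^*$ that changes sign at $r\ge1$ points $\alpha_1<\dots<\alpha_r$. These points cut $[-R,R]$ into intervals of length at least $\rho>0$.\footnote{In \cite{SVL}, $y^*$ is the sign of a teacher network, and $r$ is used both for its width and for the number of sign changes. We use the second meaning. A teacher of width $r$ has at most $r+1$ linear regions and hence at most $r+1$ sign changes, so our bounds apply to it with $r+1$ in place of $r$.}
\end{assumption}

\subsection{Main result}

\begin{theorem}\label{thm:main}
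Let Assumptions~\ref{as:init} and~\ref{as:data} hold, let $\varepsilon,\delta\in(0,1)$, and put $\Lambda=\log(8n/\delta)$. Suppose that $n\ge\big(6(r+2)+2\log(2/\delta)\big)/\varepsilon$ and
\begin{equation}\label{eq:cond}
\begin{gathered}
k\ge C_0\,\frac{R^2\log(2r/\delta)}{\rho},\qquad
k\sh^2\ge C_0\,\frac{\sqrt r\,R^7\Lambda^3}{\rho^2}\Big(\frac{nrC}{\delta}+\frac1\rho\Big),\\
\so\le\min\Big\{\frac{2}{\sh\sqrt k},\ \frac{\rho^{3/2}\sh}{C_0R^4\Lambda}\Big\}.
\end{gathered}
\end{equation}
Then, with probability at least $1-\delta$ over the initialization and the sample, the loss of GF tends to zero and GF converges in direction to a point $\theta^*$ such that $f_{\theta^*}$ has at most $r+5$ linear regions and
\[
\Pr_{x\sim\cD}\big[\sign f_{\theta^*}(x)\ne y^*(x)\big]\le\varepsilon .
\]
\end{theorem}

To prove the theorem, apply Theorem~\ref{thm:opt} and Corollary~\ref{cor:gen} with confidence parameter $\delta/2$. Since $1/2<\ell(0)$, Theorem~\ref{thm:known} shows that GF converges in direction to a KKT point, and Theorem~\ref{thm:regions} bounds its number of regions.

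The table compares the result with \cite[Theorem 2.1]{SVL}. The last four rows omit constants, and the last two show only the dependence on $n$ and $k$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Safran, Vardi and Lee & Theorem~\ref{thm:main}\\ \hline
linear regions & $32r+67$ & $r+5$\\
sample size & $(r\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon$ & $(r+\log\frac1\delta)/\varepsilon$\\
width & $R^4\log(r/\delta)/\rho$ & $R^2\log(r/\delta)/\rho$\\
smallest $\sh$ & $n^2\sqrt k$ & $\sqrt{n\log^3(n)/k}$\\
largest $\so$ & $1/(\sh k\log k)$ & $\min\{1/(\sh\sqrt k),\ \sh/\log n\}$
\end{tabular}
\end{center}
For $\varepsilon\le1/2$, their hypotheses imply ours up to universal constants, because $C\ge1/(2R)$ and $\rho\le2R/(r+1)$.

\begin{remark}[Standard initialization]
For a fixed distribution and confidence, He initialization ($\sh^2=2$, $\so^2=2/k$) satisfies \eqref{eq:cond} once $k\gtrsim n\log^3n$. The theorem of \cite{SVL} does not cover it at any width. The first phase of our analysis is still lazy, and we do not know whether $k$ and $\sh$ can both be independent of $n$.
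\end{remark}

\begin{remark}[Discrete time]
Our optimization result is for GF. Theorem~\ref{thm:regions} and Corollary~\ref{cor:gen} use only the KKT conditions. By \cite{SS}, they therefore also apply to the limit directions of constant-step gradient descent and SGD, whenever the normalized margin has a positive lower limit.
\end{remark}

\section{A smaller width and scale lead to small empirical loss}\label{sec:opt}

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:init} and~\ref{as:data}, let $n\ge1$ and $\delta\in(0,1)$, and suppose that \eqref{eq:cond} holds. With probability at least $1-\delta$, GF reaches $\cL\le\frac1{2n}$ in finite time.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Many neurons start in a window on each side of each sign change. While half of them remain in each window, some output layer of controlled norm has very small loss. Convexity in the output layer then bounds the length of the trajectory, which is too short to displace half of the neurons.

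Theorem~\ref{thm:opt}, like its counterpart in \cite{SVL}, allows arbitrarily large $\sh$. Any guarantee of this form needs $k=\Omega(R^2\log(1/\delta)/\rho)$, already when $r=2$. This follows from the next theorem, proved in Appendix~\ref{app:width}.

\begin{theorem}\label{thm:width}
Let $R\ge1$ and $0<\rho\le R/6$. There are $\cD$ and $y^*$ satisfying Assumption~\ref{as:data} with $r=2$ such that for all $k$ and $n$, under Assumption~\ref{as:init} with $\so\le2/(\sh\sqrt k)$,
\[
\liminf_{\sh\to\infty}\Pr\big[\text{GF has test error at least }\tfrac13\text{ at all times}\big]\ge\Big(1-\frac{4\rho}{R^2}\Big)^k-3\Big(\frac23\Big)^n .
\]
\end{theorem}

\section{The implicit bias of GF, up to five regions}\label{sec:bias}

\subsection{Background}

The maximum margin problem is
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad y_if_\theta(x_i)\ge1\ \text{ for all }i .
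\end{equation}
Its KKT conditions are recalled in Appendix~\ref{app:kkt}.

\begin{theorem}[\cite{LL,JT}]\label{thm:known}
If GF reaches $\cL<\ell(0)/n$, then $\cL\to0$ and GF converges in direction to a KKT point of \eqref{eq:mm}.
\end{theorem}

\subsection{A sharp bound for KKT points}

\begin{theorem}\label{thm:regions}
Let $x_1<\dots<x_n$, and suppose that $y_i\ne y_{i+1}$ for at most $r$ indices $i$. Let $\theta$ be a KKT point of \eqref{eq:mm}, of any width.
\begin{enumerate}
\item[(a)] The neurons of $\theta$ have at most $r+4$ distinct locations. In particular, $f_\theta$ has at most $r+5$ linear regions.
\item[(b)] If $y_i=y_{i+1}$ and $0\notin(x_i,x_{i+1})$, then $y_if_\theta\ge1$ on $[x_i,x_{i+1}]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every odd $r\ge5$ there are a dataset with $r$ label changes and a KKT point of \eqref{eq:mm} with exactly $r+5$ linear regions.
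\end{theorem}

Theorem~\ref{thm:sharp} is about KKT points, and we do not claim that random initialization leads to this one. In any case, fitting $r$ label changes takes $r$ regions, so the bound for GF cannot be lowered by more than five.

The proofs are in Appendices~\ref{app:regions} and~\ref{app:sharp}. The idea is as follows. The multipliers define two piecewise linear functions $h_+$ and $h_-$, one for each orientation. A neuron can be located only where the corresponding function is tangent to one of the curves $\pm\sqrt{1+x^2}$. We allow one location for each interval of constant label. An additional location in an interval then involves both orientations, and so constrains $h_+-h_-$. This difference is a single affine function, common to all the intervals. We show that it can satisfy at most three such constraints.

\section{Implicit bias leads to optimal sample complexity}\label{sec:gen}

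\begin{corollary}\label{cor:gen}
Let $\cD$ be an atomless distribution on $\R$, and let $y^*$ change sign at $r$ points. If $n\ge\big(6(r+2)+2\log(1/\delta)\big)/\varepsilon$, then with probability at least $1-\delta$ every KKT point of \eqref{eq:mm} has test error at most $\varepsilon$.
\end{corollary}

\begin{proof}
The sign changes and the origin cut $\R$ into at most $r+2$ open intervals. In each of them, Theorem~\ref{thm:regions}(b) shows that all inputs between the first and last sample points are classified correctly. So errors lie in $M\le2(r+2)$ sample-free end segments of these intervals. An interval with no sample point is regarded as its own left segment, with an empty right segment.

Suppose that the total mass of these segments exceeds $\varepsilon$. Round each mass down to a multiple of $\varepsilon/(2M)$. We obtain integers $a_1,\dots,a_M\ge0$, which can be decreased to have sum $M$, such that the end segments of masses $a_l\varepsilon/(2M)$ are disjoint and sample-free. Their union has mass $\varepsilon/2$ and is determined, up to a null set, by $(a_l)$. There are at most $\binom{2M-1}{M}\le4^M$ choices of $(a_l)$. The probability is therefore at most $4^Me^{-n\varepsilon/2}\le\delta$.
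\end{proof}

This matches the distribution-free lower bound $\Omega((r+\log(1/\delta))/\varepsilon)$ for learning classifiers with $r$ sign changes by any algorithm \cite{EHKV}.

\appendix

\section{Preliminaries on GF and the KKT conditions}\label{app:kkt}

The loss is locally Lipschitz and definable in an o-minimal structure. Hence $\frac{d}{dt}\cL(\theta(t))=-\|\dot\theta(t)\|^2$ for almost every $t$ along GF \cite{DDKL}. The partial gradient $\nabla_v\cL$ exists and is continuous in $\theta$, so $\dot v=-\nabla_v\cL$.

A feasible point of \eqref{eq:mm} is a KKT point if there are $\lambda_i\ge0$, vanishing unless $y_if_\theta(x_i)=1$, and subgradients $\sigma'_{ij}$ of $\sigma$ at $w_jx_i+b_j$, such that for all $j$
\begin{equation}\label{eq:kkt}
u_j=v_j\sum_i\lambda_iy_i\sigma'_{ij}\,(x_i,1),\qquad v_j=\sum_i\lambda_iy_i\,\sigma(w_jx_i+b_j).
\end{equation}
When $w_jx_i+b_j=0$, the number $\sigma'_{ij}$ may be anywhere in $[0,1]$.

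\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Note that $\rho\le R$. Put $\alpha_0=-R$ and
\[
a=\frac{\rho}{48R^2},\qquad N=\frac{ka}{12},\qquad \gamma=\min\Big\{\frac{\delta}{8nrC},\frac\rho{16}\Big\},\qquad Q=\log(4n)+8R\sqrt\Lambda .
\]
The \emph{windows} are the $2(r+1)$ disjoint intervals $W_m^\pm=\alpha_m\pm[\rho/8,3\rho/8]$, $0\le m\le r$. Write $u_j=\|u_j\|(\cos\psi_j,-\sin\psi_j)$. On the windows $1+x^2\le3R^2$. Thus, if $\psi_j$ is within $2a$ of the arctangent of a window's center, then neuron $j$ has orientation $+$ and is located in that window. We \emph{assign} the neuron to the window if, at initialization, this angular distance is at most $a$ and $\|u_j\|\ge\sh$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] Every window is assigned at least $N$ neurons.
\item[(ii)] $|x_i-\alpha_m|\ge\gamma$ for all $i$ and all $m\ge1$.
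\item[(iii)] $\|v(0)\|\le2\so\sqrt k$ and $\log(4n\cL(\theta(0)))\le Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
A neuron is assigned to a given window with probability $ae^{-1/2}/\pi\ge a/6$. By Chernoff's bound, (i) fails with probability at most $2(r+1)e^{-ka/48}\le\delta/4$. Item (ii) fails with probability at most $2nrC\gamma\le\delta/4$.

By chi-square tail bounds, $\|v(0)\|^2\le4k\so^2$ and $\sum_j\|u_j(0)\|^2\le4k\sh^2$, except with probability $2e^{-0.3k}\le\delta/4$. Given the sample and a hidden layer satisfying the second bound, each $f_{\theta(0)}(x_i)$ is a centered Gaussian of variance at most $8R^2k\sh^2\so^2\le32R^2$. Hence $\max_i|f_{\theta(0)}(x_i)|\le8R\sqrt\Lambda$, except with probability $2ne^{-\Lambda}=\delta/4$. Since $\ell(q)\le e^{-q}$, this gives (iii).
\end{proof}

Assume this event from now on, and set
\[
P=a\sh\sqrt{N/8},\qquad V=\frac{23\sqrt r\,R\log(4n)}{\gamma\sh\sqrt N}.
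\]

\begin{lemma}\label{lem:comp}
If $\theta=(w,b,v)$ satisfies $\|\theta-\theta(0)\|\le P$, then there is $v^*$ with $\|v^*\|\le V$ and $\cL(w,b,v^*)\le\frac1{4n}$.
\end{lemma}

\begin{proof}
At most $N/2$ neurons have $\|u_j-u_j(0)\|>a\sh/2$. Call the other assigned neurons \emph{good}. A good neuron has turned by at most $\arcsin(a/2)\le a$ and has $\|u_j\|\ge\sh/2$. It is therefore still located in its window, with $w_j\ge\sh/(4R)$.

Choose one good neuron in each window, and let $t_m^\pm\in W_m^\pm$ be their locations. Let $\eta_m$ be the label just to the right of $\alpha_m$. Define a continuous function $g$ by
\[
g=0\ \text{ on }(-\infty,t_0^-],\qquad g(x)=\tfrac12\eta_0(x-t_0^-)\ \text{ on }[t_0^-,t_0^+],\qquad g(x)=\eta_m(x-\alpha_m)\ \text{ on }[t_m^-,t_m^+]
\]
for $m\ge1$, interpolating linearly in between and keeping $g$ constant after $t_r^+$.

The values of $\eta_mg$ at $t_m^+$ and $t_{m+1}^-$ lie in $[\rho/8,3\rho/8]$, and these two points are at least $\rho/4$ apart. So all slopes of $g$ are at most $1$ in absolute value. Consequently, $g$ is a combination of the chosen neurons with output weights at most $8R/\sh$ in absolute value. Also $y_ig(x_i)\ge\gamma$ for all $i$: this follows from (ii) on $[t_m^-,t_m^+]$ for $m\ge1$, and elsewhere on $[-R,R]$ we have $y^*g\ge\rho/16$.

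Average these output vectors over all choices of good neurons. The margin remains at least $\gamma$. In a window with $N'\ge N/2$ good neurons, each gets a weight of at most $8R/(\sh N')$ in absolute value. The average thus has squared norm at most $512\,rR^2/(\sh^2N)$. Multiply it by $\log(4n)/\gamma$ to obtain $v^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\tau$ be the first time at which $\cL\le\frac1{2n}$ or $\|\theta-\theta(0)\|=P$. We may assume $\tau>0$. On $[0,\tau)$, put $E=\cL-\frac1{4n}\ge\frac1{4n}$. Then
\begin{equation}\label{eq:budget}
\int_0^\tau\frac{\|\dot\theta\|^2}{E}\,dt=\int_0^\tau\frac{-\dot E}{E}\,dt\le Q .
\end{equation}
Apply Lemma~\ref{lem:comp} at the current time. Since $\cL$ is convex in $v$, for almost every $t<\tau$ we have
\begin{equation}\label{eq:convex}
E\le\langle\nabla_v\cL,\,v-v^*\rangle\le-\langle\dot v,v\rangle+V\|\dot\theta\| .
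\end{equation}
At times when $\frac d{dt}\|v\|>0$, this gives $E\le V\|\dot\theta\|$, and so $\frac d{dt}\|v\|\le\|\dot\theta\|\le V\|\dot\theta\|^2/E$. By \eqref{eq:budget}, $\|v\|\le\|v(0)\|+VQ$ throughout $[0,\tau)$. Substituting this in \eqref{eq:convex},
\[
E\le V'\|\dot\theta\|,\qquad\text{where } V'=2\so\sqrt k+V(Q+1).
\]
The loss therefore decreases at rate at least $(4nV')^{-2}$, so $\tau<\infty$. Moreover, $\|\dot\theta\|\le V'\|\dot\theta\|^2/E$, so the path up to time $\tau$ has length at most $V'Q$. Since $Q=O(R\Lambda)$,
\[
\frac{V'Q}{P}=O\Big(\frac{\so R^4\Lambda}{\sh\rho^{3/2}}+\frac{\sqrt r\,R^7\Lambda^3}{\gamma\rho^2k\sh^2}\Big).
\]
By \eqref{eq:cond}, this is less than $1$ when $C_0$ is large. Hence $\|\theta(\tau)-\theta(0)\|<P$, and $\cL(\theta(\tau))\le\frac1{2n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

Let $\cD$ be uniform on $J=[R-3\rho,R]$. Let $y^*=1$ on the middle third of $J$ and $y^*=-1$ elsewhere. A function that is monotone on $J$ has test error at least $1/3$.

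Generate the initializations for all $\sh,\so$ by scaling one standard Gaussian vector. The initial locations are standard Cauchy, so each lies in $J\subseteq[R/2,R]$ with probability at most $4\rho/R^2$. With at least the probability in the statement, no location lies in $J$ and each third of $J$ contains a sample point. Fix such an outcome. By Fatou's lemma, it suffices to show that for large $\sh$ the network is monotone on $J$ at all times.

Neurons that are initially inactive on $J$ never move. If at most one neuron is active, we are done. Otherwise the active vectors $u_j(0)$ almost surely span $\R^2$. There is then $\kappa>0$, independent of $\sh$, such that within distance $\kappa\sh$ of $\theta(0)$ the activations on $J$ are unchanged and the matrix of active $u_j$ has both singular values at least $\kappa\sh$.

In this ball, $f_\theta(x)=\langle z,(x,1)\rangle$ on $J$, where $z=\sum_{j\text{ active}}v_ju_j$, and $\cL(\theta)=G(z)$ for a smooth function $G$ with positive definite Hessian. The sample contains the label pattern $-,+,-$, so $G$ is coercive. Also $z(0)$ is bounded uniformly in $\sh$. Hence $z$ stays in a fixed compact sublevel set, on which $G$ is strongly convex. It follows that
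\[
\|\dot\theta\|\ge\|\nabla_v\cL\|\ge\kappa\sh\|\nabla G(z)\|\ge\kappa'\sh\sqrt{\cL-\min G},
\]
with $\kappa'>0$ independent of $\sh$. Together with $\dot\cL=-\|\dot\theta\|^2$, this bounds the length of the path in the ball by $2\sqrt{\cL(\theta(0))}/(\kappa'\sh)$. For large $\sh$ the path never leaves the ball, and the network stays affine on $J$. \qed

\section{Proof of Theorem~\ref{thm:regions}}\label{app:regions}

Fix a KKT point and its multipliers, and write $f=f_\theta$. Taking the inner product of the first equation in \eqref{eq:kkt} with $u_j$ gives $\|u_j\|=|v_j|$. Neurons with $w_j=0$ compute constants, and below ``neuron'' means one with $w_j\ne0$. Such a neuron adds $v_j|w_j|\ne0$ to the jump of $f'$ at its location. The reflection $x\mapsto-x$ preserves the KKT conditions and exchanges the orientations, so every statement below has a mirror image.

\subsection{Neurons as points of tangency}

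Let
\[
\phi(x)=\sqrt{1+x^2},\qquad T_t(x)=\frac{1+tx}{\phi(t)} .
\]
The line $T_t$ is the tangent to $\phi$ at $t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|T_t(x)|<\phi(x)\quad\text{for }x\ne t .
\end{equation}
For $o\in\{+,-\}$ define
\[
h_o(x)=\sum_i\lambda_iy_i\,\sigma\big(o(x_i-x)\big),\qquad A(x)=h_+(x)-h_-(x)=\sum_i\lambda_iy_i(x_i-x).
\]
Note that $A$ is affine on all of $\R$.

\begin{lemma}\label{lem:tan}
Consider a neuron with $\|u_j\|=|v_j|$, location $t$, orientation $o$ and $s=\sign(v_j)$. It satisfies \eqref{eq:kkt} for some choice of subgradients if and only if $h_o(t)=s\phi(t)$ and $s\phi'(t)$ lies between the one-sided derivatives of $h_o$ at $t$.
\end{lemma}

\begin{proof}
Since $\|u_j\|=|v_j|\ne0$, the first equation of \eqref{eq:kkt} implies the second. We have $u_j/v_j=so\,(1,-t)/\phi(t)$. Pairing with $o\,(1,-x)$ shows that the first equation is equivalent to
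\[
\sum_i\lambda_iy_i\sigma'_{ij}\,o(x_i-x)=sT_t(x)\quad\text{for all }x .
\]
The left side is an affine function with value $h_o(t)$ at $t$. As the subgradients vary, its slope ranges over the interval between the one-sided derivatives of $h_o$ at $t$.
\end{proof}

Call $x_i$ a \emph{support point} if $\lambda_i>0$. There is at least one, since $\theta\ne0$. Split the support points, from left to right, into maximal \emph{blocks} $B_0,\dots,B_d$ of equal label. Then $d\le r$. We use three kinds of intervals.
\begin{itemize}
\item The \emph{core} $K_m$ is the convex hull of $B_m$, extended to $-\infty$ if $m=0$ and to $+\infty$ if $m=d$.
\item The \emph{gaps} are the open intervals between consecutive cores.
\item The \emph{range} $U_m$ is the union of $K_m$ and the gaps adjacent to it. It is an open interval.
\end{itemize}

When discussing a range $U$ whose block has label $\eta$, we write $F=\eta f$ and $H_o=\eta h_o$. Then $F=1$ on the block, $F=-1$ at the finite endpoints of $U$, and $H_+,H_-$ are convex on $U$. A neuron located in $U$ is a \emph{cap} of $U$ if $\eta v_j<0$, and a \emph{cup} of $U$ otherwise. Thus $F$ is convex on subintervals without caps and concave on subintervals without cups. A neuron in a gap is a cap of one adjacent range and a cup of the other. By Lemma~\ref{lem:tan} and convexity, a neuron of orientation $o$ satisfies
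\begin{align}
H_o(t)&=-\phi(t)\quad\text{and}\quad H_o\ge-T_t\ \text{ on }U,&&\text{if it is a cap at }t,\label{eq:cap}\\
H_o(c)&=\phi(c)\quad\text{and}\quad H_o\ge T_c\ \text{ on }U,&&\text{if it is a cup at }c.\label{eq:cup}
\end{align}

Part (ii) of the next lemma is essentially in \cite{SVL}. So is the uniqueness of the cap in part (i), for intervals on one side of the origin.

\begin{lemma}\label{lem:local}
Let $U$ be a range.
\begin{enumerate}
\item[(i)] If $U$ has a cap of orientation $o$ at $t$, then every neuron of orientation $o$ in $U$ is a cap at $t$.
\item[(ii)] Let $J$ be a closed interval with no support point in its interior. If a neuron of orientation $o$ is located in the interior of $J$, then no neuron of orientation $o$ is located elsewhere in $J$.
\item[(iii)] Let $p_1$ be the first support point. Every cap of $U_0$ has orientation $+$. A cup of $U_0$ of orientation $-$ at $c$ satisfies $p_1<0<c$ and $1+cp_1\le0$.
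\item[(iv)] Suppose that $U$ has a finite left endpoint $a$. If $a<x<x'$ lie in $\overline U$, there is no cap in $(a,x')$, and $F(x)\ge1$, then $F(x')>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A cap of orientation $o$ at $t'$ gives $-\phi(t')\ge-T_t(t')$, so $t'=t$ by \eqref{eq:cs}. A cup of orientation $o$ at $c$ would give $-\phi(t)\ge T_c(t)$, which is impossible.

(ii) The function $h_o$ is affine on $J$. By Lemma~\ref{lem:tan} it equals $\pm T_t$ there, where $t$ is the given location. Hence $|h_o|<\phi$ on $J\setminus\{t\}$.

(iii) On $U_0$ we have $H_-\ge0$, which excludes \eqref{eq:cap} for $o=-$. Also $H_-=0$ on $(-\infty,p_1]$. So \eqref{eq:cup} gives $c>p_1$ and $T_c(p_1)\le0$, which imply the claim.

(iv) The function $F$ is convex on $[a,x']$, and $F(a)=-1$.
\end{proof}

\subsection{Counting locations}

First suppose that $d=0$. By Lemma~\ref{lem:local}(iii) and its mirror image there are no caps, so $F$ is convex. Let $p\le q$ be the extreme support points. Neurons of orientation $+$ lie in $(-\infty,q)$, since $h_+=0$ on $[q,\infty)$. By Lemma~\ref{lem:local}(ii), they have at most one location in $(-\infty,p]$. If one lies in $(p,q)$, then $F$ is not affine on $[p,q]$, so $F<1$ on $(p,q)$. This interval then has no support point, and it too contains just one such location. The same holds for orientation $-$, giving at most four locations in all.

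Now let $d\ge1$. Let $N_m$ be the set of locations of the caps of $U_m$ and of those cups of $U_m$ that lie in $K_m$. Every location belongs to some $N_m$. By Lemma~\ref{lem:local}(i), a range has at most two cap locations. We consider the three possibilities.

\emph{No cap.} One endpoint of $U_m$ is finite, say the right one. By the mirror image of Lemma~\ref{lem:local}(iv), $F>1$ at all points of $\overline{U_m}$ to the left of the last point of $B_m$. Hence $m=0$, $B_0=\{p_1\}$ and $K_0=(-\infty,p_1]$. Cups in $K_0$ have orientation $+$ by Lemma~\ref{lem:local}(iii), so $|N_m|\le1$ by Lemma~\ref{lem:local}(ii).

\emph{Two cap locations.} We call such a range \emph{double}. Its caps use both orientations, so by Lemma~\ref{lem:local}(i) it has no cups. Thus $|N_m|=2$.

\emph{One cap location $t$.} Every other point $c\in N_m$ is a cup location in $K_m$. Call $c$ \emph{linked} if there is no support point in $(c,t]$ when $c<t$, or in $[t,c)$ when $c>t$. Otherwise call $c$ \emph{stray}.

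Summing over $m$, the number of locations is at most
\[
(d+1)+\#\{\text{double ranges}\}+\#\{\text{stray locations}\}+\#\{\text{linked locations}\}.
\]
The next two lemmas bound this by $d+4$, which proves part (a).

\begin{lemma}\label{lem:zero}
The number of double ranges plus the number of stray locations is at most one.
\end{lemma}

\begin{proof}
Consider a double range with caps at $t_+\ne t_-$, of orientations $+$ and $-$. By \eqref{eq:cap} and \eqref{eq:cs},
\[
\eta A(t_+)\le-\phi(t_+)+T_{t_-}(t_+)<0,
\]
and likewise $\eta A(t_-)>0$. So $A$ changes sign strictly between the two caps.

Next consider a stray location $c<t$ in $K_m$, and a support point $p'\in(c,t]$. If $m\ge1$, then $B_m$ has a point $p\le c$, and Lemma~\ref{lem:local}(iv) gives $F(p')>1$, a contradiction. Hence $m=0$. By Lemma~\ref{lem:local}(i) and (iii), the cap has orientation $+$, the cup has orientation $-$, and
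\[
p_1<0<c,\qquad 1+tp_1<1+cp_1\le0 .
\]
On $[p_1,p']$ the function $F$ is convex and not affine, and it equals $1$ at both ends. So $F<1$ inside, and $p'$ is the second support point. By Lemma~\ref{lem:local}(ii), there is at most one such $c$. Furthermore,
\[
\eta A(p_1)=H_+(p_1)\ge-T_t(p_1)>0,\qquad \eta A(t)=-\phi(t)-H_-(t)<0 .
\]
So $A$ changes sign in $U_0$, strictly to the left of the cap.

Symmetrically, a stray location to the right of its cap lies in $K_d$ and is negative, and then $A$ changes sign in $U_d$ strictly to the right of the cap. Since $K_0$ lies to the left of $K_d$, the two kinds cannot both occur. Thus there is at most one stray location.

If the lemma fails, there are two ranges, one double and the other either double or with a stray location. Both contain the unique zero $z$ of $A$. They are therefore consecutive, say $U_m$ and $U_{m+1}$, and $z$ lies in their common gap. By the above, $U_m$ has a cap to the right of $z$, and $U_{m+1}$ has a cap to the left of $z$. Both caps lie in the gap, so each of the two ranges has a cup. But a double range has none.
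\end{proof}

\begin{lemma}\label{lem:link}
There are at most two linked locations.
\end{lemma}

\begin{proof}
By reflection, it suffices to show that at most one linked location lies to the left of its cap. Suppose that there are two, $c<c'$, with caps at $t>c$ and $t'>c'$. All cups of a range with a cap have the same orientation. So Lemma~\ref{lem:local}(ii), applied to $[c,t]$, shows that $c$ and $c'$ lie in different cores. A range ends where the next core begins, and hence
\[
c<t<c'<t' .
\]

Let $o$ be the orientation of the cap at $t$, so that the cup at $c$ has orientation $-o$. Both $H_+$ and $H_-$ are affine from $c$ to slightly beyond $t$. On that interval, \eqref{eq:cap} gives $H_o=-T_t$, and \eqref{eq:cup} gives $H_{-o}(x)=T_c(x)+\kappa(x-c)$ with $\kappa\ge0$. Since $A$ is affine, for one choice of sign we get
\[
\pm A(x)=T_c(x)+T_t(x)+\kappa(x-c)\quad\text{for all }x\in\R .
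\]
Put $x=\tan\psi$, $\beta=\arctan c$ and $\xi=\arctan t-\beta\in(0,\pi)$. Dividing by $\phi(x)$,
\[
\pm\frac{A(x)}{\phi(x)}=(1+\cos\xi)\cos(\psi-\beta)+\big(\sin\xi+\kappa\phi(c)\big)\sin(\psi-\beta)=M\cos(\psi-\beta-\zeta).
\]
Both coefficients are positive, so we can take $M>0$ and $\zeta\in(0,\pi/2)$, with
\[
M\cos\zeta=1+\cos\xi .
\]

Define $\beta',\xi',\zeta'$ in the same way from $c',t'$. They describe the same sinusoid up to sign. So the amplitude $M$ is the same, and $\zeta-\zeta'\equiv\beta'-\beta\pmod\pi$. The order of the four points gives $\xi<\beta'-\beta<\pi-\xi'$. As $|\zeta-\zeta'|<\pi/2$, either $\zeta-\zeta'>\xi$ or $\zeta'-\zeta>\xi'$. In the first case $\zeta'+\xi<\zeta<\pi/2$, and
\[
1+\cos\xi=M\cos\zeta<M\cos(\zeta'+\xi)\le M\cos\zeta'\cos\xi=(1+\cos\xi')\cos\xi\le2\cos\xi ,
\]
which is impossible. The second case is the same with the primes exchanged.
\end{proof}

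\subsection{Proof of part (b)}

Let $J=[x_i,x_{i+1}]$ and $y=y_i=y_{i+1}$. The interval $J$ lies in a core or in the closure of a gap. Hence it lies in a range of label $y$ or in a core of label $-y$.

\emph{Case 1: $J$ lies in a range $U$ of label $y$.} Suppose that $\min_JF<1$, and let $c$ be the leftmost minimizer. Then $c$ is interior to $J$ and $F'$ jumps upward at $c$, so a cup is located there. In particular, $U$ is not double. After a reflection we may assume that $U$ has no cap to the left of $c$. By Lemma~\ref{lem:local}(iv), applied to $x_i<c$, the left endpoint of $U$ is infinite, so $U=U_0$.

If $U$ has a cap, then the cup has orientation $-$ by Lemma~\ref{lem:local}(i) and (iii). If it has none, the same argument shows that the right endpoint is infinite too, and we may reflect so that the cup has orientation $-$. In both cases $p_1<0<c$ by Lemma~\ref{lem:local}(iii). Now $F$ is convex on $[p_1,c]$ and $F(p_1)=1>F(c)$, so $F<1$ on $(p_1,c]$. As $p_1\le x_i<c$, we get $x_i=p_1$. Thus $x_i<0<x_{i+1}$, contrary to the hypothesis.

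\emph{Case 2: $J$ lies in a core of label $-y$.} Here $F\le-1$ at both ends of $J$. Suppose that $F(x)>-1$ for some $x\in J$. Then there is a cap inside $J$, so $d\ge1$. By reflection, assume that the range has a finite right endpoint $b$. The last point $q$ of the block lies in $(x_{i+1},b)$, and $F(q)=1$ while $F(x_{i+1}),F(b)\le-1$. So there is a second cap in $(x_{i+1},b)$. The range is then double, and $F$ is concave on it. This contradicts $F(x_{i+1})<\min\{F(x),F(q)\}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We keep the notation $\phi,T_t$. The example has one cap location in each of its $r+1$ ranges, one stray location $c$, and two linked locations $p,q$.

\paragraph{The data.}
Let $p=0.3$, $t_2=0.4$ and $q=0.5$. Let $\chi$ be the affine function that agrees with $\phi$ at $p$ and $q$, and put $D=T_{t_2}+\chi$. Its slope satisfies $2\phi'(p)<D'<2\phi'(q)<1$.

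We have $D(p)-\phi(p)=T_{t_2}(p)=1.12/\sqrt{1.16}\in(1,\phi(p))$. By continuity, there is $t_0\in(0,p)$ with $1<D(t_0)-\phi(t_0)<\phi(t_0)$. Since $T_0(t_0)=1$ and $T_{t_0}(t_0)=\phi(t_0)$, there is $c\in(0,t_0)$ with
\[
T_c(t_0)=D(t_0)-\phi(t_0).
\]
Put $z=-1/c$, so that $T_c(z)=0$. The function $D-\phi$ is concave, is positive at $q$, and tends to $-\infty$. So it has a zero $t_r>q$, and $D'\le\phi'(t_r)$. Note also that $D>0$ on $[t_0,\infty)$.

Fix $t_1\in(t_0,p)$ and $t_3\in(q,t_r)$. The points $t_4<\dots<t_{r-1}$ in $(t_3,t_r)$ will be chosen at the end. The inputs are
\[
z<t_0<t_1<p<q<t_3<\dots<t_r .
\]
The points $z,p,q$ have label $1$, and $t_m$ has label $(-1)^m$ for $m\ne2$. There are $r$ label changes. We use one neuron at each of $r+4$ locations:
\begin{center}
\begin{tabular}{l|ccc}
location & $c,\ p,\ q$ & $t_m$, $0\le m\le3$ & $t_m$, $4\le m\le r$\\ \hline
orientation $o$ & $-$ & $+$ & $-$\\
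output sign $s$ & $+1$ & $(-1)^{m+1}$ & $(-1)^{m+1}$
\end{tabular}
\end{center}

\paragraph{The multipliers.}
Define continuous functions $g_-$ and $g_+=g_--D$, affine between consecutive inputs, as follows. Set $g_-=0$ on $(-\infty,z]$ and $g_+=0$ on $[t_r,\infty)$. At each input $x\ne z$, set $g_o(x)=s\phi(x)$, where $o$ and $s$ belong to the neuron at $x$. The two prescriptions at $t_r$ agree, because $r$ is odd and $D(t_r)=\phi(t_r)$.

By construction, $g_-=T_c$ on $[z,t_0]$ and $g_+=-T_{t_2}$ on $[p,q]$. These are the tangencies needed at $c$ and $t_2$. We claim that at each input $x\ne z$, with label $y$,
\begin{equation}\label{eq:check}
y\,(g_o-sT_x)\ge0\quad\text{on the two pieces adjacent to }x .
\end{equation}
The left side vanishes at $x$, so on each piece it suffices to check the neighboring input or the slope.
\begin{itemize}
\item For $x\in\{p,q\}$, we have $g_-\ge\phi\ge T_x$ at $t_1,p,q,t_3$.
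\item For $x=t_m$, the left side is $yg_o+T_x$. At a positive neighboring input, $T_x>0$, and $yg_o$ equals the value of $\phi$, $\phi+D$ or $T_{t_2}$ there, which is also positive.
\item To the left of $t_0$, the left side is $T_c+T_{t_0}-D$, which has negative slope. To the right of $t_r$ it is $T_{t_r}-D$, which has nonnegative slope.
\end{itemize}

By \eqref{eq:check}, $s\phi'(x)$ lies between the one-sided derivatives of $g_o$ at $x$, and $y$ times the jump of $g_o'$ is nonnegative. The jump at $z$ is $\phi'(c)>0$. Define $\lambda_i\ge0$ as $y_i$ times the jump at $x_i$, which is the same for $g_+'$ and $g_-'$. Then $h_\pm=g_\pm$, since they have the same jumps and vanish on the same half-lines. Thus all $r+4$ neurons meet the tangency condition of Lemma~\ref{lem:tan}, for any choice of $t_4,\dots,t_{r-1}$.

\paragraph{The network.}
For $Y,Z>0$, let $f$ be the continuous piecewise linear function with breakpoints at the $r+4$ locations that equals the label at every input, has slope $Y$ on $[c,t_0]$, has value $Y$ at $t_2$, and has slope $Z$ on $[t_r,\infty)$. Let $a_t$ be the jump of $f'$ at a location $t$. For large $Y$, every $a_t$ is nonzero and has the sign in the table. Moreover, $a_p$ and $a_q$ do not depend on $Z$ or on $t_4,\dots,t_{r-1}$.

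Let $\tilde f(x)=\sum_ta_t\,\sigma(o_t(x-t))$, where $o_t$ is the orientation in the table. Then $\tilde f-f$ is affine. On $[t_3,t_4]$, the neurons of orientation $+$ sum to
\[
f(x)-1-Y(x-t_0)-a_p(x-p)-a_q(x-q),
\]
and those of orientation $-$ sum to $f(x)+1-Z(x-t_r)$. Hence $\tilde f=f$ exactly when
\[
-1+\frac{2(x-t_3)}{t_4-t_3}=Y(x-t_0)+a_p(x-p)+a_q(x-q)+Z(x-t_r)\quad\text{for all }x .
\]
Equality at $x=t_3$ determines $Z>0$. Equality of the slopes then determines $t_4=t_3+2/(Y+a_p+a_q+Z)$, which is less than $t_r$ for large $Y$. Place any remaining points $t_5<\dots<t_{r-1}$ in $(t_4,t_r)$.

Finally, rescale each neuron of $\tilde f$ so that $\|u_j\|=|v_j|$, which does not change the function. Every constraint of \eqref{eq:mm} holds with equality, and Lemma~\ref{lem:tan} gives \eqref{eq:kkt}. This is a KKT point with $r+4$ breakpoints, and hence with $r+5$ linear regions. \qed

\end{document}
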